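# On the minimax optimality of Landweber iterations with adaptive discrepancy terms for elliptic inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Landweber iteration in which only the significant frame coefficients of the current residual are used at each step. This device, due to Starck and Murtagh, amounts to minimizing an adaptive discrepancy term without any regularization term. For every bounded linear operator and every Parseval frame, with a small enough step and thresholds above the noise, we prove that the iteration comes to rest by itself and that its final error satisfies an oracle inequality. We then consider injective elliptic smoothing operators on the torus, Meyer wavelets, and Gaussian white noise of known level. There the iteration attains the minimax rate on every ball of $B^s_{p,q}$ with $s>d(1/p-1/2)_+$: up to a logarithm with fixed thresholds, and up to a constant with thresholds of false discovery rate type. It uses neither the smoothness of the object nor the order of the operator. In a model deconvolution problem with $p<2$, a power of the noise level is lost by the classical iteration under every stopping rule, and by quadratic regularization with a projection computed once from the data. For Gaussian blur and Sobolev balls, the iteration attains the asymptotic minimax constant.

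## 1. Introduction

We wish to recover an object $f_o$ from a noisy observation $g$ of $Tf_o$, where $T:\mathcal H^i\to\mathcal H^o$ is a known bounded linear operator between real Hilbert spaces. The usual estimate minimizes a cost functional

$$J(f)=J_{disc}(g-Tf)+\gamma J_{reg}(f), \tag{1}$$

in which the discrepancy term is the squared norm of the residual. Stability comes from the regularization term. If that term is dropped and the discrepancy is minimized by the Landweber iteration, stability comes from stopping early.

Anthoine [1] asked what can be obtained by adapting the discrepancy term instead. Following Starck, Murtagh and Bijaoui [2], she projects the residual on the coefficients at which the observation is significant, and analyzes the result in the framework of [3]. She proves that this projection can destroy information, and that a relaxed projection does not. Whether an adaptive discrepancy term improves the reconstruction is left open: no rates are given, and the gain in the experiments is not statistically significant.

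In an earlier form of the idea [4], significance is tested on the current residual at every iteration. Its Landweber version is documented in the ESO-MIDAS system [5] as a regularization method in its own right. To our knowledge, no convergence rate has been proved for it. The iteration is nonlinear and discontinuous. It ends at some object whose residual is insignificant, but the set of such objects is usually unbounded, so this alone says nothing about the error.

We show that the iteration selects an optimal element of that set. Throughout, the frame is tight, the step is small enough and the thresholds dominate the noise.

(i) For an arbitrary operator, the final error is bounded by an explicit functional of the *linear, noise-free* Landweber iteration (Theorem 3.5).

(ii) For injective elliptic operators on the torus, with Meyer wavelets and white noise of known level, one algorithm attains the exact minimax rate on all Besov balls with $s>d(1/p-1/2)_+$, whatever the order of the operator (Theorem 4.2). It has no regularization term and needs no stopping rule.

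(iii) In a model deconvolution problem with $p<2$, this rate is out of reach of every stopping rule for the classical iteration. It is also out of reach of the functionals of [1] with $J_{reg}(f)=\|f\|^2$, universal thresholds and deterministic parameters (Theorem 5.1).

The closest convergence theory is that of the loping Landweber–Kaczmarz method [6], which skips the equations that have a small residual. Our proofs of termination and stability use the same monotonicity argument. Optimal or nearly optimal Besov rates are known for vaguelette methods [7; 8], wavelet Galerkin methods [9] and suitably tuned sparsity penalties [10]. Rates are also known for estimators that minimize a regularization term under multiscale constraints on the residual [11; 12]. Exact adaptation in the dense, sparse and critical cases was obtained by Johnstone and Paul [13]. Their estimator requires a wavelet-vaguelette decomposition of the operator, and the degree of ill-posedness enters its thresholds. The algorithm studied here reaches the same rates using only applications of $T$ and $T^*$. Stopping rules for the Landweber iteration in white noise are developed in [14; 15]. They are subject to the limitation in (iii).

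Section 2 recalls the results of [1]. Section 3 defines the algorithm and proves the oracle inequality. Section 4 derives the minimax rates, and section 5 proves (iii). Section 6 treats redundant wavelet transforms, and section 7 is an application to Gaussian blur.

## 2. The adaptive projections of [1]

Let $\{\beta_\lambda\}$ be an orthonormal basis of $\mathcal H^o$, and let $\mathrm M_{g,\tau}$ be the orthogonal projection on the $\beta_\lambda$ for which $|g_\lambda|>\tau_\lambda$. For $0\le\mu\le1$, put $\mathrm M_{g,\tau,\mu}=\mathrm M_{g,\tau}+\mu(\mathrm{Id}-\mathrm M_{g,\tau})$. The functionals of [1] are

$$\|\mathrm M_{g,\tau,\mu}(Tf-g)\|^2+\gamma J_{reg}(f), \tag{2}$$

where $J_{reg}$ is a weighted sum of powers of the coefficients of $f$. They are minimized by iterative shrinkage.

Let the noise tend to zero, with suitable $\gamma$ and $\tau$. If $\mu$ has a positive limit, the minimizers tend to the solution of $Tf=Tf_o$ with the smallest $J_{reg}$, provided that it is unique. If $\mu=0$, the same statement holds with the solution set replaced by

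$$\{f:\ (Tf)_\lambda=(Tf_o)_\lambda\ \text{ whenever }(Tf_o)_\lambda\ne0\}.$$

The limit can then differ from $f_o$ even when $T$ is invertible. The reason is that the projection is frozen: an error that the algorithm creates outside its range is never seen.

## 3. Adaptive discrepancy terms via projections on the residual's feature space

### 3.1. The discrepancy term

Let $\{\beta_\lambda\}_{\lambda\in\Lambda}$ be a countable Parseval frame of $\mathcal H^o$, and define

$$Af=\{\langle Tf,\beta_\lambda\rangle\}_{\lambda\in\Lambda},\qquad B=\mathrm{Id}-T^*T=\mathrm{Id}-A^*A .$$

We identify the observation with its sequence of coefficients, $g=Af_o+\xi$. The noise $\xi$ need not be square summable. We write $f_o^\dagger$ for the projection of $f_o$ on $(\ker T)^\perp$, and $\mathrm M_S$ for the restriction of a sequence to $S\subset\Lambda$.

**Definition 3.1** *A price is a non-decreasing function $\pi$ on the finite subsets of $\Lambda$ such that $\pi(\emptyset)=0$, $\pi_{\min}=\inf_\lambda\pi(\{\lambda\})>0$, and*

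$$\pi(E\cup F)+\pi(E\cap F)\le\pi(E)+\pi(F). \tag{3}$$

*We also require either that $\pi$ be additive, $\pi(S)=\sum_{\lambda\in S}\tau_\lambda^2$, or that $\{S:\pi(S)\le c\}$ be finite for every $c$. The set of insignificant sequences is*

$$\mathcal N=\{\eta:\ \|\mathrm M_S\eta\|^2\le\pi(S)\text{ for all finite }S\}.$$

The set $\mathcal N$ is convex and symmetric, and it is preserved when the moduli of the coordinates are decreased. Our standing assumptions are that, for some $\theta\in(0,1)$,

$$\xi\in\theta\mathcal N,\qquad \|T\|\le1,\qquad \kappa:=2-2\theta-\|T\|^2>0. \tag{4}$$

The last condition follows from the second when $\theta<1/2$. Any bounded $T$ and any $\theta<1$ can be accommodated by replacing $(T,g,\pi)$ with $(cT,cg,c^2\pi)$, that is, by reducing the step.

The adaptive discrepancy term is

$$J_{disc}(r)=\max_{S\text{ finite}}\big(\|\mathrm M_Sr\|^2-\pi(S)\big). \tag{5}$$

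The maximum is attained when $r=y+\xi$ with $y\in\ell^2$. In the additive case it is attained at $\{\lambda:|r_\lambda|>\tau_\lambda\}$, which is finite because $|y_\lambda|>(1-\theta)\pi_{\min}^{1/2}$ on it. In the other case, a set giving a non-negative value satisfies $(1-\theta)^2\pi(S)\le\|y\|^2$, so there are finitely many candidates. By (3), the intersection of two maximizers is a maximizer. We denote the smallest one by $S(r)$.

### 3.2. Iterative algorithm with updated projections

**Algorithm 3.2**

$$f^0=0,\qquad r^n=g-Af^n,\qquad f^{n+1}=f^n+A^*\mathrm M_{S(r^n)}r^n .$$

This is a subgradient method with constant step for the convex functional $J_{disc}(g-Af)$. For an additive price it hard-thresholds the residual at every step. It is then the Landweber scheme of [5], with a tight frame in place of the à trous transform.

**Proposition 3.3 (Convergence)** *Under (4), $\|f^n-f_o^\dagger\|$ is non-increasing, and $f^n$ is constant after at most $\|f_o^\dagger\|^2/(\kappa\pi_{\min})$ steps.*

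**Proof.** Let $e^n=f_o^\dagger-f^n$, $S=S(r^n)$ and $u=\mathrm M_Sr^n$. Comparing $S$ with $\emptyset$ in (5) gives $\pi(S)\le\|u\|^2$, hence $|\langle\xi,u\rangle|\le\theta\|u\|^2$. Since $Ae^n=r^n-\xi$,

$$\|e^{n+1}\|^2\le\|e^n\|^2-2\langle r^n-\xi,u\rangle+\|T\|^2\|u\|^2\le\|e^n\|^2-\kappa\|u\|^2 .$$

If $S\neq\emptyset$, then $\|u\|^2\ge\pi_{\min}$. If $S=\emptyset$, the iterates no longer change. ∎

We denote the final iterate by $\hat f$.

### 3.3. Stability and oracle inequality

The first theorem shows that the loss of information described in section 2 has disappeared, although the projections are not relaxed.

**Theorem 3.4 (Stability)** *Fix $T$ and $\theta$ as in (4). Let $\pi_\epsilon$ be prices such that $\pi_\epsilon(\{\lambda\})\to0$ for each $\lambda$ as $\epsilon\to0$. Then, for every $f_o\in\mathcal H^i$,*

$$\lim_{\epsilon\to0}\ \sup_{\xi\in\theta\mathcal N_\epsilon}\|\hat f-f_o^\dagger\|=0 .$$

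To quantify the error, define for $x\in\ell^2$ and $h\in\mathcal H^i$

$$\mathcal C(x)=\sup_{\eta\in\mathcal N}\sum_\lambda\min\big(\eta_\lambda^2,\,|\eta_\lambda x_\lambda|\big),\qquad \Gamma(h)=\sum_{n\ge0}\mathcal C(AB^nh). \tag{6}$$

Both functionals take values in $[0,\infty]$ and are subadditive. For an additive price, $\mathcal C(x)=\sum_\lambda\min(\tau_\lambda^2,\tau_\lambda|x_\lambda|)$. The sequences $AB^nh$ are the residuals of the classical Landweber iteration applied to the exact observation of $h$.

**Theorem 3.5 (Oracle inequality)** *Under (4),*

$$\|\hat f-f_o^\dagger\|^2\le\inf_{h\in\mathcal H^i}\Big\{\|f_o^\dagger-h\|^2+\Big(4+\frac{\theta^2}{\kappa}\Big)\Gamma(h)\Big\}. \tag{7}$$

Thus a coefficient is charged the squared threshold only during the iterations in which the noise-free residual is large at that coefficient. In the classical iteration, all coefficients feed noise into the estimate until a common stopping time.

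### 3.4. Diagonal case

Suppose that $\{\beta_\lambda\}$ is an orthonormal basis, that $T\beta_\lambda=t_\lambda\beta_\lambda$ with $0<t_\lambda\le1$, and that $\pi$ is additive. Put $\sigma_\lambda=\tau_\lambda/t_\lambda$. At most $1+t_\lambda^{-2}\log_+(|h_\lambda|/\sigma_\lambda)$ of the numbers $t_\lambda(1-t_\lambda^2)^n|h_\lambda|$ exceed $\tau_\lambda$, and the others sum to at most $\tau_\lambda/t_\lambda^2$. Choosing each $h_\lambda$ to be $0$ or $f_{o,\lambda}$ gives

$$\|\hat f-f_o\|^2\le C\sum_\lambda\min\Big(f_{o,\lambda}^2,\ \sigma_\lambda^2\big(2+\log_+(|f_{o,\lambda}|/\sigma_\lambda)\big)\Big).$$

Up to the logarithm, this is the familiar bound for thresholding after inversion. The use of (7) is that it requires no relation between $T$ and the frame.

### 3.5. Two properties of the projections

**Lemma 3.6** *Let $S=S(r)$.*

*(i) $(\mathrm{Id}-\mathrm M_S)r\in\mathcal N$.*

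*(ii) There is a $\rho\in\mathcal N$, supported in $S$, with $0\le\rho_\lambda\le|r_\lambda|$ and $\|\rho\|^2=\pi(S)$. For every $x\in\ell^2$ it satisfies*

$$\pi(S)^{1/2}\le\|\mathrm M_S(r-x)\|+\|\min(\rho,|x|)\|, \tag{8}$$

*where the minimum is taken coordinatewise.*

**Proof of Lemma 3.6.** For finite $E$, comparing $S$ with $S\cup E$ in (5) gives $\|\mathrm M_{E\setminus S}r\|^2\le\pi(S\cup E)-\pi(S)\le\pi(E)$. This is (i).

For (ii) we use the standard argument for polymatroids [16]. Maximize $\|\rho\|$ over the compact set of $\rho\in\mathcal N$ supported in $S$ with $0\le\rho\le|r|$. Since $\pi$ is monotone, only the constraints indexed by subsets of $S$ matter. Call $E\subset S$ tight if $\|\mathrm M_E\rho\|^2=\pi(E)$. By (3), a union of tight sets is tight, so there is a largest tight set $E$. For $\lambda\in S\setminus E$ we have $\rho_\lambda=|r_\lambda|$, since otherwise $\rho_\lambda$ could be increased. Comparing $S$ with $E$ in (5),

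$$\|\rho\|^2=\pi(E)+\|\mathrm M_{S\setminus E}r\|^2\ge\pi(S).$$

The reverse inequality holds because $\rho\in\mathcal N$. Finally, $\rho_\lambda\le|r_\lambda-x_\lambda|+\min(\rho_\lambda,|x_\lambda|)$ on $S$, which gives (8). ∎

### 3.6. Proofs of Theorems 3.4 and 3.5

In both proofs we write $e^n=f_o^\dagger-f^n$, $r=r^n$, $S=S(r)$ and $\mathrm M=\mathrm M_S$.

**Proof of Theorem 3.4.** Take a sequence $\epsilon\to0$ and arbitrary noises $\xi\in\theta\mathcal N_\epsilon$. We show by induction that $e^n\to B^nf_o^\dagger$ for each fixed $n$. This is clear for $n=0$.

If it holds for $n$, then $y=Ae^n$ converges in $\ell^2$. Every $\eta\in2\mathcal N_\epsilon$ satisfies $|\eta_\lambda|\le2\pi_\epsilon(\{\lambda\})^{1/2}$. By dominated convergence, $\|\min(|\eta|,|y|)\|\to0$ uniformly in such $\eta$. Lemma 3.6(i) shows that $(\mathrm{Id}-\mathrm M)y=(\mathrm{Id}-\mathrm M)(r-\xi)$ belongs to $2\mathcal N_\epsilon$, so it tends to zero. By (8) with $x=y$,

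$$(1-\theta)\pi_\epsilon(S)^{1/2}\le\|\min(\rho,|y|)\|\to0,$$

and so $\mathrm M\xi\to0$. Therefore

$$e^{n+1}=Be^n-A^*\big(\mathrm M\xi-(\mathrm{Id}-\mathrm M)y\big)\to B^{n+1}f_o^\dagger .$$

By Proposition 3.3, $\limsup\|\hat f-f_o^\dagger\|\le\|B^nf_o^\dagger\|$ for every $n$. The right side tends to zero, because $B^n\to0$ strongly on $(\ker T)^\perp$. ∎

**Proof of Theorem 3.5.** Projecting $h$ on $(\ker T)^\perp$ does not increase the expression in (7), so we assume that $h\perp\ker T$. We compare the two iterations through $w^n=e^n-B^nh$. Fix $n$ and put

$$x=AB^nh,\qquad u=\mathrm Mr-x,\qquad \eta=\xi-(\mathrm{Id}-\mathrm M)r .$$

Then $w^{n+1}=w^n-A^*u$ and $Aw^n=r-\xi-x=u-\eta$. In particular $\eta\in\ell^2$, and

$$\|w^{n+1}\|^2-\|w^n\|^2\le\sum_\lambda\big(2u_\lambda\eta_\lambda-(2-\|T\|^2)u_\lambda^2\big). \tag{9}$$

*a) The coordinates outside $S$.* Here $u_\lambda=-x_\lambda$. Since $2-\|T\|^2\ge1$, the term of index $\lambda$ is at most

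$$2|x_\lambda\eta_\lambda|-x_\lambda^2\le\min\big(\eta_\lambda^2,\,2|\eta_\lambda x_\lambda|\big).$$

By Lemma 3.6(i), $\eta/2\in\mathcal N$. These terms therefore sum to at most $4\mathcal C(x)$.

*b) The coordinates in $S$.* Here $\eta_\lambda=\xi_\lambda$. Put $t=\|\mathrm Mu\|$. Since $\|\min(\rho,|x|)\|^2\le\mathcal C(x)$, inequality (8) gives $\pi(S)^{1/2}\le t+\mathcal C(x)^{1/2}$. These terms therefore sum to at most

$$2\theta\pi(S)^{1/2}t-(2-\|T\|^2)t^2\le2\theta\,\mathcal C(x)^{1/2}t-\kappa t^2\le\frac{\theta^2}{\kappa}\,\mathcal C(x).$$

*c) Summation.* Adding the inequalities (9) gives, for all $n$,

$$\|e^n-B^nh\|^2\le\|f_o^\dagger-h\|^2+(4+\theta^2/\kappa)\,\Gamma(h).$$

For large $n$ we have $e^n=f_o^\dagger-\hat f$, and $B^nh\to0$. This proves (7). ∎

## 4. Optimal rates in white noise

### 4.1. Operators, objects and prices

Let $\mathcal H^i=\mathcal H^o=L^2(\mathbb T^d)$, and let $\{\beta_\lambda\}$ be the real periodized Meyer wavelet basis. Its levels $\Lambda_j$, $j\ge0$, have cardinalities $n_j\in[2^{jd},2^{(j+1)d}]$; the constant function is placed in level $0$. We write $f_j$ both for the vector of coefficients of $f$ at level $j$ and for the corresponding function. For $0<p,q\le\infty$, the Besov ball is

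$$\mathcal B=\Big\{f:\ \big\|\{2^{j(s+d/2-d/p)}\|f_j\|_p\}_j\big\|_{\ell^q}\le R\Big\}.$$

The expression in braces is an equivalent quasi-norm on $B^s_{p,q}$ for every real $s$ [17].

**Definition 4.1** *We call $T$ elliptic of order $-a$, where $a>0$, if $\|T\|\le1$ and one of the following holds:*

- *$T$ is an injective classical elliptic pseudodifferential operator of order $-a$;*
- *$T$ is a convolution whose multiplier is the restriction to $\mathbb Z^d$ of a smooth function $t$ with $c(1+|\omega|)^{-a}\le|t(\omega)|\le1$ and $|\partial^\alpha t(\omega)|\le C_\alpha(1+|\omega|)^{-a-|\alpha|}$ for all $\alpha$.*

The first case includes blurs that vary in space.

The noise coordinates $\xi_\lambda$ are now independent $N(0,\epsilon^2)$ variables, with $\epsilon<1/e$. Put

$$\delta=\epsilon\sqrt{\log(1/\epsilon)},\qquad \ell_j=\log(2^{j+1}n_j/\epsilon^2).$$

Fix $\theta$ with $\kappa>0$; the value $\theta=1/3$ works for every $T$ with $\|T\|\le 1$. We use prices $\pi(S)=\sum_j\pi_j(|S\cap\Lambda_j|)$, where $\pi_j(0)=0$ and, for $1\le k\le n_j$, either

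$$\pi_j(k)=2\theta^{-2}\epsilon^2\,k\,\ell_j \tag{P1}$$

or

$$\pi_j(k)=5\theta^{-2}\epsilon^2\big(k\log(en_j/k)+\ell_j\big). \tag{P2}$$

Both are non-decreasing and concave in $k$, so Definition 3.1 is satisfied. Price (P1) is hard-thresholding at universal thresholds. Price (P2) is of the type used in model selection and false discovery rate thresholding [18; 19; 13]. Its projection is found by sorting the residual within each level.

The event $\Omega_\epsilon=\{\xi\in\theta\mathcal N\}$ has probability at least $1-\epsilon^2$. For (P1), each coordinate at level $j$ violates its bound with probability at most $e^{-\ell_j}$, and $\sum_jn_je^{-\ell_j}=\epsilon^2$. For (P2), we use $\mathbb P(\chi_k^2>2k+3x)\le e^{-x}$, from [20], with $x=k\log(en_j/k)+\ell_j\ge k$. There are at most $(en_j/k)^k$ subsets of $\Lambda_j$ of size $k$, so the union bound over subsets and over $k$ again gives $n_je^{-\ell_j}$ at level $j$.

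### 4.2. Optimality theorem

Put $s'=s-d(1/p-1/2)_+$ and $s_c=(2a+d)(1/p-1/2)_+$, and define

$$\mathcal R(\epsilon)=\begin{cases}\epsilon^{4s/(2s+2a+d)}&\text{if }s>s_c\ \text{(dense case)},\\[2pt] \delta^{2s'/(s'+a)}\,(\log(1/\epsilon))^{(1-p/q)_+}&\text{if }s=s_c\ \text{(critical case)},\\[2pt] \delta^{2s'/(s'+a)}&\text{if }s<s_c\ \text{(sparse case)}.\end{cases}$$

**Theorem 4.2** *Let $T$ be elliptic of order $-a$, let $0<p,q\le\infty$, and assume that $s'>0$. For small $\epsilon$, the following hold with positive constants that depend only on $T,\theta,d,s,p,q,R$.*

*(i) With price (P2), on the event $\Omega_\epsilon$, Algorithm 3.2 terminates and*

$$\sup_{f_o\in\mathcal B}\|\hat f-f_o\|^2\le C\,\mathcal R(\epsilon).$$

*(ii) With price (P1) the same holds, except that $\epsilon$ is replaced by $\delta$ in the rate for the dense case.*

*(iii) Every estimator $\tilde f$ satisfies $\sup_{f_o\in\mathcal B}\mathbb E\|\tilde f-f_o\|^2\ge c\,\mathcal R(\epsilon)$.*

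**Remark 1.** The prices and the event $\Omega_\epsilon$ do not depend on $a,s,p,q,R$.

**Remark 2.** The upper bounds hold in expectation after a safeguard is added. Return $0$ unless the iteration is defined and ends within $\epsilon^{-3}$ steps at a point of norm at most $\log(1/\epsilon)$. By Proposition 3.3, this changes nothing on $\Omega_\epsilon$ for small $\epsilon$. The complement of $\Omega_\epsilon$ contributes $O(\epsilon^2\log^2(1/\epsilon))=o(\mathcal R(\epsilon))$ to the risk.

To prove the theorem we estimate $\Gamma$ in three lemmas. The first says that the noise-free residual of a wavelet at level $i$ stays localized and dies out after about $4^{ia}$ steps. The other two turn this into a bound for the largest coefficients of a level.

### 4.3. Localization of the noise-free residuals

Let $S^m(\mathbb R)$ be the space of smooth $\phi$ with $|\phi^{(k)}(x)|\le C_k(1+|x|)^{m-k}$ for all $k$. We use three classical facts about operators on the torus.

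- A pseudodifferential operator of order $m$ and type $(1,0)$ maps $B^\sigma_{p,q}$ boundedly to $B^{\sigma-m}_{p,q}$, for all real $\sigma$ and $0<p,q\le\infty$. The bound is uniform on bounded sets of symbols [21, section 6.2].
- The real powers of a positive, injective, classical elliptic operator of non-zero order are classical elliptic operators [22].
- If $P$ is a positive classical elliptic operator of order one and $\phi\in S^m(\mathbb R)$, then $\phi(P)$ is pseudodifferential of order $m$ and type $(1,0)$ [23, chapter XII, section 1].

**Lemma 4.3** *Let $T$ be elliptic of order $-a$, let $0<\nu\le2$ and let $L\ge0$. There is a $C$ such that, for all $i,j,n\ge0$ and all $h$ supported in level $i$,*

$$\|(TB^nh)_j\|_\nu\le C\,2^{-|i-j|}\,2^{-ia}\min\Big(1,\frac{4^{ia}}{n+1}\Big)^L\|h_i\|_\nu. \tag{10}$$

**Proof of Lemma 4.3.** For $0<y\le3/2$ we have $|1-y|\le e^{-y/3}$. Hence, uniformly in $n$,

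$$|(y\partial_y)^k(1-y)^n|\le C_k(1+ny)^ke^{-ny/3}\le C_{k,L}\big((n+1)y\big)^{-L}. \tag{11}$$

We claim that the operators $(n+1)^LB^n$ are uniformly bounded from $B^\sigma_{\nu,\nu}$ to $B^{\sigma-2aL}_{\nu,\nu}$, for each real $\sigma$.

For a convolution, apply (11) with $y=|t(\omega)|^2$. The derivatives of $\log y$ of order $k\ge1$ are $O((1+|\omega|)^{-k})$. By the chain rule, the multipliers $(n+1)^L(1-|t|^2)^n$ form a bounded set of symbols of order $2aL$, and the claim follows.

In the other case, $P=(T^*T)^{-1/(2a)}$ is classical elliptic of order one, with spectrum in $[1,\infty)$. Let $\chi$ be smooth, equal to $1$ on $[1,\infty)$ and equal to $0$ below $(2/3)^{1/(2a)}$. By (11), the functions

$$\phi_n(x)=(n+1)^L\chi(x)(1-x^{-2a})^n$$

are bounded in $S^{2aL}(\mathbb R)$, and $\phi_n(P)=(n+1)^LB^n$. The map $\phi\mapsto\phi(P)$ sends $S^{2aL}(\mathbb R)$ to the bounded operators between the two Besov spaces. Its graph is closed, as one sees by testing on the eigenfunctions of $P$, whose span is dense. It is therefore continuous, which proves the claim.

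The operator $T$ gains $a$ derivatives. Passing to wavelet coefficients, we obtain for each real $\sigma$

$$2^{j(\sigma+a-2aL)}\|(TB^nh)_j\|_\nu\le C(n+1)^{-L}\,2^{i\sigma}\|h_i\|_\nu .$$

Take $\sigma=2aL-a\pm1$, and use the result both for the given $L$ and for $L=0$. ∎

**Lemma 4.4** *Let $T$ be as above and $0<\nu\le1$. With either price, if $h$ is supported in level $i$ and has at most $k$ non-zero coefficients, $1\le k\le n_i$, then*

$$\Gamma(h)\le C\big(4^{ia}\pi_i(k)\big)^{1-\nu/2}\|h\|^\nu .$$

**Proof of Lemma 4.4.** Put $\pi_j(k)=\pi_j(n_j)$ when $k>n_j$. From (P1) or (P2),

$$\pi_j(k)\le C(1+|i-j|)\,\pi_i(k). \tag{12}$$

Let $x$ be supported in $\Lambda_j$ and let $\eta\in\mathcal N$. We have $\min(\eta_\lambda^2,|\eta_\lambda x_\lambda|)\le|\eta_\lambda|^{2-\nu}|x_\lambda|^\nu$. The $\min(k,n_j)$ largest entries of $\eta$ in $\Lambda_j$ have squared norm at most $\pi_j(k)$, and each other entry has square at most $\pi_j(k)/k$. Using Hölder's inequality on the first group,

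$$\mathcal C(x)\le\pi_j(k)^{1-\nu/2}\big(\|x\|_2^\nu+k^{\nu/2-1}\|x\|_\nu^\nu\big).$$

Apply this to each level of $AB^nh$. Use (10) with $L=2/\nu$ for the exponents $2$ and $\nu$, together with (12) and the inequality $\|h_i\|_\nu^\nu\le k^{1-\nu/2}\|h\|^\nu$. This gives

$$\Gamma(h)\le C\pi_i(k)^{1-\nu/2}\,2^{-ia\nu}\|h\|^\nu\sum_j(1+|i-j|)2^{-\nu|i-j|}\sum_{n\ge0}\min\Big(1,\frac{4^{ia}}{n+1}\Big)^2 .$$

The first sum is bounded and the second is $O(4^{ia})$. ∎

**Lemma 4.5** *Let $T$ be as above, $0<p\le2$ and $0<\nu\le p/4$. Suppose that $\|f_j\|_p\le R_j$, and that the real numbers $K,v>0$ satisfy*

$$4^{ja}\pi_j(k)\le v\,(k/K)^{1/2}\qquad\text{for all integers }1\le k\le\min(K,n_j). \tag{13}$$

*Let $h_j$ retain the $\min(\lfloor K\rfloor,n_j)$ largest coefficients of $f_j$, and put $b=R_j^2K^{1-2/p}$. Then*

$$\|f_j-h_j\|^2\le b,\qquad\Gamma(h_j)\le C\,v^{1-\nu/2}\,b^{\nu/2}.$$

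**Proof of Lemma 4.5.** The coefficient of rank $k$ has modulus at most $R_jk^{-1/p}$. The discarded coefficients have rank greater than $K$, so their squares sum to at most $R_j^p(R_jK^{-1/p})^{2-p}=b$.

Split $h_j$ into the blocks of ranks $[k,2k)$, where $k\le\min(K,n_j)$ is a power of two. Such a block has at most $k$ entries and squared norm at most $b(k/K)^{1-2/p}$. By subadditivity and Lemma 4.4,

$$\Gamma(h_j)\le Cv^{1-\nu/2}b^{\nu/2}\sum_k(k/K)^{1/2+\nu/4-\nu/p}.$$

The exponent is at least $1/4$, so this geometric sum is bounded. ∎

### 4.4. Proof of Theorem 4.2

We first prove the upper bounds. A ball with $p>2$ is contained in a ball with $p=2$ and the same $s$, so we assume that $p\le2$. Let $f=f_o\in\mathcal B$; since $T$ is injective, $f_o^\dagger=f_o$. We apply (7) to $h=\sum_jh_j$, where each $h_j$ is zero or is given by Lemma 4.5 with parameters $K_j,v_j,b_j$. Only finitely many $h_j$ will be non-zero.

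*a) The dense case.* Put $\sigma=\epsilon$ for (P2) and $\sigma=\delta$ for (P1). Choose an integer $j_*$ with

$$D:=4^{-j_*s}\asymp\sigma^22^{j_*(2a+d)}.$$

Then $D\asymp\sigma^{4s/(2s+2a+d)}$ and $j_*\asymp\log(1/\epsilon)$. The condition $s>s_c$ is equivalent to $2a(2/p-1)<2s'$. We can therefore fix $\omega>2a$ with $\omega(2/p-1)<2s'$. Write $m=|j-j_*|$, and take $R_j=R2^{-js'}$ and

$$K_j=n_j\quad(j\le j_*),\qquad K_j=2^{j_*d-m\omega}\quad(j>j_*).$$

Condition (13) holds with

$$v_j=C(1+m)\,\sigma^24^{ja}K_j .$$

For (P1), this follows from $\ell_j\le C(1+m)\log(1/\epsilon)$. For (P2), put $N=2^{(j_*+m+1)d}\ge n_j$. For $1\le k\le n_j$ we have $\ell_j\le C\log(eN)\le Ck\log(eN/k)$. Moreover $\log(eN/K_j)\le C(1+m)$. Hence, for $k\le K_j$,

$$\pi_j(k)\le C\epsilon^2k\big(\log(eN/K_j)+\log(K_j/k)\big)\le C(1+m)\,\epsilon^2(kK_j)^{1/2},$$

as required.

For $j\le j_*$ we have $h_j=f_j$, and

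$$v_j\le C(1+m)2^{-m(2a+d)}D,\qquad b_j\le C4^{ms}D.$$

For $j>j_*$ we have

$$v_j\le C(1+m)2^{-m(\omega-2a)}D,\qquad b_j\le C2^{-m(2s'-\omega(2/p-1))}D.$$

Choose $\nu\le p/4$ so small that $s\nu<(2a+d)(1-\nu/2)$. Then $\sum_{j>j_*}b_j$ and $\sum_jv_j^{1-\nu/2}b_j^{\nu/2}$ are both $O(D)$, and (7) gives the result.

*b) The sparse and critical cases.* Here $p<2$. Choose an integer $j_+$ with $2^{-j_+(s'+a)}\asymp\delta$, and take $h_j=0$ for $j>j_+$. These levels contribute at most $C4^{-j_+s'}\asymp\delta^{2s'/(s'+a)}$.

For $j\le j_+$, both prices satisfy $\pi_j(k)\le C\delta^2k$. Write $R_j=\|f_j\|_p=c_j2^{-js'}$, so that $\|c\|_{\ell^q}\le R$. On the levels where $f_j\neq0$, take $K_j=(R_j2^{-ja}/\delta)^p$. Then $b_j=\delta^24^{ja}K_j$, and (13) holds with $v_j=Cb_j$. These levels contribute at most

$$C\sum_{j\le j_+}b_j=C\delta^{2-p}\sum_{j\le j_+}c_j^p\,2^{jp(s_c-s)},$$

where we used $2a-p(s'+a)=p(s_c-s)$. The same identity gives

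$$\delta^{2-p}2^{j_+p(s_c-s)}\asymp\delta^24^{j_+a}\asymp\delta^{2s'/(s'+a)}.$$

If $s<s_c$, bound $c_j$ by $R$ and sum the geometric series. If $s=s_c$, use $\sum_{j\le j_+}c_j^p\le R^p(j_++1)^{(1-p/q)_+}$. This proves (i) and (ii).

*c) The lower bound.* This part is standard (see [7; 13]); we include it to cover all our parameters. Since $T$ has order $-a$, we can write $T=QD_a$, where $D_a$ multiplies level $j$ by $C_02^{-ja}$ and $\|Q\|\le1$. An observation of $Tf_o$ can be simulated from one of $D_af_o$ with the same noise level: apply $Q$ and add independent Gaussian noise of covariance $\epsilon^2(\mathrm{Id}-QQ^*)$. It therefore suffices to treat $D_a$.

In each of a set of levels, take $k_j$ disjoint groups of $m_j=\lfloor n_j/k_j\rfloor\ge2$ indices. Independently in each group, place one coefficient of size $c_0\epsilon2^{ja}(\log m_j)^{1/2}$ at a uniformly random position. For small $c_0$, Fano's inequality, or the two-point bound when $m_j=2$, shows that every guess of the position fails with probability bounded below. The Bayes risk is thus at least

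$$c\,\epsilon^2\sum_j4^{ja}k_j\log m_j .$$

We make the following choices.

- In the dense case, use the level $j_*$ defined with $\sigma=\epsilon$, and $k_j=\lfloor n_j/2\rfloor$.
- In the sparse case, and in the critical case with $q\le p$, use the level $j_+$ and $k_j=1$.
- In the critical case with $q>p$, use the levels with $\alpha j_+\le j_+-j\le2\alpha j_+$, and $k_j=\lfloor j_+^{-p/q}4^{a(j_+-j)}\rfloor$. For a small fixed $\alpha>0$ and small $\epsilon$, we have $1\le k_j\le n_j^{1/2}$. Since $p(s'+a)=2a$, we also have $2^{js'}\|f_j\|_p\le Cc_0j_+^{-1/q}$.

In each case the random object lies in $\mathcal B$ when $c_0$ is small, and the bound is of order $\mathcal R(\epsilon)$. ∎

## 5. Stopping rules and frozen projections are not enough

Algorithm 3.2 involves no norm on $f$ other than the Hilbert norm. We now show that two natural methods with the same property cannot match it.

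Let $T=(\mathrm{Id}-\Delta)^{-a/2}$ with $a>d/2$, and let $\{u_k\}$ be the real trigonometric basis, so that $Tu_k=t_ku_k$. A *filter estimate* has coefficients $\phi_k\langle g,u_k\rangle/t_k$, where the $\phi_k\in[0,1]$ may depend on $g$ and even on $f_o$. This includes the Landweber iteration with any stopping rule, and Tikhonov regularization with any parameter choice.

A *frozen estimate* is the minimizer of (2) with $J_{reg}(f)=\|f\|^2$, the thresholds of (P1), and deterministic $\gamma>0$ and $\mu\in[0,1]$. In white noise it is defined by the normal equation

$$\gamma\tilde f=T\,\mathrm M_{g,\tau,\mu}^2(g-T\tilde f), \tag{14}$$

which makes sense because $T$ is Hilbert–Schmidt.

**Theorem 5.1** *For this operator, let $p<2$ and $s'>0$. There is a $c>0$ such that, for small $\epsilon$, every filter estimate and every frozen estimate satisfies*

$$\sup_{f_o\in\mathcal B}\mathbb E\|\tilde f-f_o\|^2\ge c\,\epsilon^{4s'/(2s'+2a+d)} .$$

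This exponent is strictly smaller than those of Theorem 4.2. For example, when $d=a=s=2$ and $p=1$, the two rates are $\epsilon^{1/2}$ and $\epsilon^{2/3}\log^{1/3}(1/\epsilon)$.

**Proof of Theorem 5.1.** Choose $j$ with $4^{-js'}\asymp\epsilon^22^{j(2a+d)}$, and fix $\lambda\in\Lambda_j$. We must bound the risk below by $c4^{-js'}$. Write the noise as $\epsilon Z$, and put $z_k=\langle Z,u_k\rangle$.

*a) Filter estimates.* Take $f_o=R2^{-js'}\beta_\lambda$, with trigonometric coefficients $c_k$. The error in coordinate $k$ is $(1-\phi_k)c_k-\phi_k\epsilon z_k/t_k$. On the event $z_k\operatorname{sign}(c_k)\le-1$, its modulus is at least $\min(|c_k|,\epsilon/t_k)$, whatever $\phi_k$ is. The non-zero $c_k$ lie at frequencies $|k|\asymp2^j$, where $|c_k|\le C2^{-j(s'+d/2)}\le C'\epsilon/t_k$. The risk is therefore at least $c\|f_o\|^2$.

*b) Frozen estimates with $\gamma\le\mu^24^{-ja}$.* Take $f_o=0$. On $\Omega_\epsilon$ we have $\mathrm M_{g,\tau}=0$, so

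$$\|\tilde f\|^2=\epsilon^2\sum_k\frac{t_k^2z_k^2}{(t_k^2+\gamma/\mu^2)^2}\ge c\,\epsilon^24^{ja}\sum_{2^j\le|k|\le2^{j+1}}z_k^2 .$$

This is at least $c'\epsilon^22^{j(2a+d)}$ with probability tending to one.

*c) Frozen estimates with $\gamma>\mu^24^{-ja}$.* Put $y=T^{-1}\beta_\lambda$ and $f_o=c_02^{-js'}y/\|y\|$. Since $\|y\|\asymp2^{ja}$ and $T^{-1}$ has order $a$, we have $f_o\in\mathcal B$ for small $c_0$. Let $\psi$ be the Meyer wavelet that generates $\beta_\lambda$. As $j\to\infty$, convergence of Riemann sums gives

$$\|y\|^2\|T\beta_\lambda\|^2\to\int|\omega|^{2a}|\hat\psi|^2\int|\omega|^{-2a}|\hat\psi|^2>1,$$

by the strict Cauchy–Schwarz inequality. As $\langle y,T\beta_\lambda\rangle=1$, the angle between $y$ and $T\beta_\lambda$ stays bounded away from zero.

Let $v$ be the normalized component of $y$ orthogonal to $T\beta_\lambda$. Then $\langle f_o,v\rangle\ge c2^{-js'}$. Also $\|T^2v\|\le C4^{-ja}$, because $v$ has frequencies of order $2^j$.

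On $\Omega_\epsilon$, the only coefficient of $g$ that can be significant is $g_\lambda$. Since $Tv\perp\beta_\lambda$, we have $\mathrm M_{g,\tau,\mu}^2Tv=\mu^2Tv$. Pairing (14) with $v$ gives

$$\langle f_o-\tilde f,\ \gamma v+\mu^2T^2v\rangle=\gamma\langle f_o,v\rangle-\mu^2\epsilon\langle Z,Tv\rangle .$$

The left side is at most $C\gamma\|f_o-\tilde f\|$. With probability at least $1/2-\epsilon^2$, the event $\Omega_\epsilon$ holds and $\langle Z,Tv\rangle\le0$. Then $\|f_o-\tilde f\|\ge c2^{-js'}$. ∎

## 6. Extension to redundant transforms

Applications favor redundant transforms, which reduce the artifacts caused by the lack of translation invariance [1; 24]. Section 3 already covers all Parseval frames. The rates also carry over to unions of translated bases.

Let $U_1,\dots,U_m$ be translations of the torus, with $m\le\epsilon^{-N_0}$ for a fixed $N_0$. The family $\{m^{-1/2}U_l\beta_\lambda\}$ is a Parseval frame. Give a set of indices $S=(S_1,\dots,S_m)$ the price $m^{-1}\sum_l\pi(S_l)$, where $\pi$ is (P1) or (P2) with $\ell_j$ replaced by $\ell_j+\log m$.

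**Corollary 6.1** *With this frame and price, $\mathbb P(\Omega_\epsilon)\ge1-\epsilon^2$, and parts (i) and (ii) of Theorem 4.2 remain true, with constants that also depend on $N_0$.*

**Proof.** The new set $\mathcal N$ is the product of $m$ copies of the set for one basis, each scaled by $m^{-1/2}$. The probability bound follows from a union bound over $l$. The new functional $\mathcal C$ is the average of the functionals of the $m$ bases. Translations are uniformly bounded on Besov spaces, so (10) holds uniformly for $U_l^*TB^n$, and Lemmas 4.4 and 4.5 follow. Section 4.4 uses only that $\ell_j\le C(j+\log(1/\epsilon))$, which remains true. ∎

## 7. Application

The instrumental beams in the astronomical problem of [1] are Gaussian. Such a blur is not elliptic, but Theorem 3.5 applies to it, with the same algorithm. Because the approximation error in (7) has coefficient one, we obtain the optimal constant. The dominance of the bias in such problems is well known [25].

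**Theorem 7.1** *On $\mathbb T^d$, let $Tu_k=e^{-b|k|^2}u_k$ with $b>0$. For $s>0$, let*

$$\mathcal W=\Big\{f:\ \sum_k(1+|k|^2)^s\langle f,u_k\rangle^2\le R^2\Big\}.$$

*With the basis, noise and either price of section 4.1, on the event $\Omega_\epsilon$,*

$$\sup_{f_o\in\mathcal W}\|\hat f-f_o\|^2\le(1+o(1))\,R^2\Big(\frac b{\log(1/\epsilon)}\Big)^s .$$

*No estimator has a maximal risk on $\mathcal W$ with a smaller asymptotic constant.*

**Proof.** Put $L=\log(1/\epsilon)$ and $t_k=e^{-b|k|^2}$, and fix $\alpha\in(0,1)$. Let $h$ be the part of $f_o$ with $b|k|^2\le(1-\alpha)L$. Then

$$\|f_o-h\|^2\le R^2\big(b/((1-\alpha)L)\big)^s .$$

Since $\mathcal C(x)\le\sum_\lambda\pi(\{\lambda\})^{1/2}|x_\lambda|$ and $\sum_nt_k(1-t_k^2)^n=1/t_k$, we have for real $c$

$$\Gamma(cu_k)\le\frac{|c|}{t_k}\sum_\lambda\pi(\{\lambda\})^{1/2}|\langle u_k,\beta_\lambda\rangle| .$$

For the retained frequencies, $1/t_k\le\epsilon^{\alpha-1}$. Only levels with $2^j\le CL^{1/2}$ contribute to the last sum, which is therefore at most $C\delta L^{d/2}$. There are $O(L^{d/2})$ retained frequencies, so $\Gamma(h)\le C\epsilon^\alpha L^{d+1/2}=o(L^{-s})$. Apply (7), then let $\alpha\to0$.

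For the lower bound, take $k=(\lceil\sqrt{L/b}\,\rceil,0,\dots,0)$ and the two objects $\pm R(1+|k|^2)^{-s/2}u_k$. Their images under $T$ have norm $o(\epsilon)$, so the total variation distance between the two laws of the observation tends to zero. The average of the two risks is then at least $(1-o(1))R^2(1+|k|^2)^{-s}$. ∎

With the safeguard of Remark 2, the upper bound also holds in expectation.

## 8. Conclusion

An adaptive discrepancy term can regularize a linear inverse problem on its own, provided that its projection follows the residual. The resulting iteration stays close to a noise-free Landweber iteration for all time, and this gives an oracle inequality for arbitrary operators and Parseval frames. For elliptic operators on the torus in white noise, it yields the exact minimax rates over the Besov scale, without knowledge of the smoothness or of the degree of ill-posedness. In the model problem of section 5, neither early stopping nor quadratic regularization with a frozen projection achieves these rates.

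The analysis uses a known noise level, thresholds above the noise, and a synthesis operator that is the adjoint of the analysis operator. It does not cover positivity constraints, the non-tight à trous transform, or the Richardson–Lucy version of [4].
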